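# EXACT MCMC AT THE OPTIMAL COST BY MULTISCALE SUBSAMPLING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Subsampling MCMC replaces the likelihood of $n$ observations by an estimate that needs few density evaluations. We determine how few are needed when the density is smooth in the data and arbitrary in the parameter. Suppose that the observations have dimension $d$, that their density is an integral over $r\le d$ random effects (possibly none), and that the integrand has smoothness $s>d/2$. Let $\Delta$ be the Kullback-Leibler divergence between the law of the data and the prior predictive distribution. We construct a chain that targets the exact posterior and accepts every proposal almost as often as Metropolis-Hastings on the full data. Its expected cost per iteration in stationarity, arithmetic included, is
$$O\Big(n^{\frac{d+r}{2s+r}}+(n\Delta)^{\frac{d+r}{2s+d+r}}\Big).$$
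For every $\Delta\le n$ we prove a matching lower bound on the number of evaluations per effective draw, valid for all algorithms, exact or approximate. When the model fits, the cost is sublinear in $n$ and polynomially below the optimal cost of estimating a general population total. The posterior may be multimodal, singular and of any dimension.

KEYWORDS: Bayesian inference, Pseudo-marginal MCMC, Probability proportional-to-size sampling, Surface fitting, Random effects, Minimax complexity.

## 1. Introduction

Each iteration of a Metropolis-Hastings (M-H) algorithm evaluates the density of every observation. This is expensive for large data sets, and more so when each density is an integral. Quiroz, Villani and Kohn (2015) propose to estimate the log-likelihood as a population total, by probability proportional-to-size (PPS) sampling of observations. They obtain the sizes from a surface fitted in data space, or from crude numerical integration. Their chain targets an approximation of the posterior, and computing the sizes takes order $n$ operations per iteration.

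Fitting the surface in data space is attractive because it requires no regularity in the parameter. It leaves two questions open. Can this information give an exact sampler that runs in sublinear time? And what is the largest speed-up it allows?

We answer both questions. To describe the answer, consider a model without random effects. A surface with $K$ nodes leaves residuals of order $K^{-s/d}$, so a subsample of $m$ observations has the variance bound $n^2K^{-2s/d}/m$. Bringing this down to one costs
$$K+m\asymp n^{2d/(2s+d)},$$
which corresponds to the optimal rate for randomized integration (Bakhvalov, 1959). One might expect this to be the limit. We show that it is the limit only for models that fit badly. For a model that fits, the optimal cost is $n^{d/(2s)}$, whose exponent is about half as large when $s$ is large. We find the optimal cost at every intermediate degree of misfit, and one algorithm attains it without knowing the misfit.

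The gain is possible because a density integrates to one. This lets us write the error of the fitted log-likelihood as a sum over cells at finer and finer scales. Each cell is weighted by a discrepancy between the observations in it and what the surface predicts. We apply PPS to these terms instead of to observations. The discrepancies cancel locally when the model fits, and the algorithm can see from the data that they do.

The closest earlier work is Quiroz et al. (2019), who expand the log-density around cluster centroids in data space and obtain an approximate sampler. Quiroz et al. (2021) remove the bias at the price of signed weights. The exact samplers of Bierkens et al. (2019) and Cornish et al. (2019) are cheaper than ours for regular parametric models, but their cost guarantees need the posterior to concentrate near a reference point. Recent results likewise use a reference point (Zhao and Tang, 2026), or log-concavity or a functional inequality (Chen et al., 2026). Roberts et al. (2026) review surrogates fitted over the parameter space. Bardenet et al. (2017) pose the challenge of efficient subsampling when the posterior is far from Gaussian, and our result meets it for densities that are smooth in low-dimensional data. The lower bounds of Zhang et al. (2020) and Johndrow et al. (2020) concern particular classes of subsampling chains. Ours covers every algorithm that learns about the model by evaluating it.

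Several of our tools are standard:

- the Poisson estimator (Beskos et al., 2006), used in a pseudo-marginal step (Andrieu and Roberts, 2009) with Poisson thinning as in Zhang et al. (2020);
- multilevel interpolation (Heinrich and Sindambiwe, 1999) and random truncation (Rhee and Glynn, 2015);
- delayed acceptance (Christen and Fox, 2005) and early rejection (Solonen et al., 2012);
- subtraction of the integral of the density from the log-likelihood (Silverman, 1982).

The scale $n^{d/(2s)}$ and the threshold $s=d/2$ are familiar from asymptotic equivalence of experiments (see Brown and Low, 1996, for $d=1$). At that resolution the fitted model becomes hard to distinguish from the original, which suggests an approximate sampler. To our knowledge, the exact sampler, its cost as a function of misfit and the lower bound are new.

Section 2 states the results, Section 3 constructs the sampler, Section 4 specializes the rates and Section 5 concludes. Appendix A explains how to compute the sizes quickly. The proofs are in the supplementary material at the end.

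## 2. The cost of MCMC with an estimated likelihood

**2.1. Theory.** The data are $z_k=(x_k,y_k)$, $k=1,\dots,n$. The covariates $x_k\in[0,1]^{d_x}$ are fixed and arbitrary. The responses lie in $\mathcal Y=\mathcal C\times[0,1]^{d_y}$, where $\mathcal C$ is finite, and $\mu$ is the uniform probability measure on $\mathcal Y$. Put $d=d_x+d_y\ge1$ and $\mathcal Z=[0,1]^{d_x}\times\mathcal Y$.

Given $\theta$, the responses are independent with $\mu$-density
$$g_\theta(x,y)=\int_{[0,1]^r}f_\theta(x,y,\gamma)\,d\gamma .\tag{2.1}$$
Here $\gamma$ is a random effect, and $g_\theta=f_\theta$ if $r=0$. The log-likelihood is $l(\theta)=\sum_k\log g_\theta(z_k)$. An *evaluation* returns $f_\theta(z,\gamma)$ at any chosen $(\theta,z,\gamma)$, where $z$ need not be an observation.

The parameter space $\Theta$ is any $\sigma$-finite measure space, and $f$ is jointly measurable. Let $p(\theta)$ be a proper prior density and $\pi(\theta)$ the posterior. The proposal density $q$ may depend on the data.

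**Assumption 1.** *There are known constants $s>0$ and $L\ge2$ such that, for every $\theta$ and every category in $\mathcal C$:*

i. *The function $f_\theta$ and its derivatives in $(x,y,\gamma)$ of order less than $\lceil s\rceil$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.*

ii. *$f_\theta\ge0$ and $g_\theta\ge1/L$.*

*Remark.* No continuity in $\theta$ is assumed. The known bounds are what make a nonnegative unbiased likelihood estimator possible; compare Jacob and Thiery (2015).

Let $P_0$ be the actual joint law of the responses. It need not belong to the model or make the responses independent. With $\bar P$ the prior predictive law, define
$$\Delta=\mathrm{KL}(P_0\,\|\,\bar P),\qquad \Psi(n,\Delta)=n^{\frac{d+r}{2s+r}}+(n\Delta)^{\frac{d+r}{2s+d+r}}.\tag{2.2}$$

The *cost* of an iteration counts evaluations, real arithmetic operations, uniform random numbers and table look-ups. It excludes drawing the proposal and computing $p$ and $q$, which any M-H algorithm must do. For $h\in L^2(\pi)$, the inefficiency factor $IF(h)$ is the asymptotic variance of the ergodic average of $h$ divided by $\mathrm{Var}_\pi(h)$. Positive constants $c$ and $C$ depend only on $d,r,s,L,|\mathcal C|$ and may change between occurrences.

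**Theorem 1.** *Let Assumption 1 hold with $s>d/2$ and $r\le d$, and fix $\sigma\in(0,1)$. The chain in Section 3.4 needs $O(n\log n)$ preprocessing operations, none of them evaluations. For every prior and every proposal it has the following properties.*

i. *It is reversible with respect to $\pi$. Each proposal is accepted with at least $1-\sigma$ times its full-data M-H acceptance probability. Consequently its right spectral gap is at least $1-\sigma$ times that of M-H, and*
$$1+IF(h)\le\frac{1+IF^{MH}(h)}{1-\sigma}\quad\text{for every nonconstant }h\in L^2(\pi).$$

ii. *For all data, current values and proposed values, the expected cost of an iteration is at most $C\sigma^{-2}n^{2(d+r)/(2s+d+r)}$.*

iii. *If the responses are drawn from $P_0$ and the current value from $\pi$, the expected cost of an iteration is at most $C\sigma^{-2}\Psi(n,\Delta)$.*

Part (iii) holds even for proposals that usually land where the model fits badly.

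**2.2. The optimal cost per effective draw.** Now consider an arbitrary algorithm that is given the data, $\Theta$, the prior and the constants in Assumption 1. It makes evaluations adaptively and returns a probability measure $\hat\pi$, for example a weighted sample. We say that it *delivers $T$ effective draws* if
$$E\big[(\hat\pi(h)-\pi(h))^2\big]\le1/T\quad\text{for all }|h|\le1,\tag{2.3}$$
for every model satisfying Assumption 1 and every data set with $\int\pi^2/p\le2$.

Accuracy is thus required only when the prior is already a good proposal. The lower bound therefore cannot be blamed on slow mixing or on a hidden mode.

Call the covariates *evenly spread* if every cube of volume $V\ge C_*/n$ contains between $nV/C_*$ and $C_*nV$ of them, as on a regular grid. In the next two results the constants may also depend on $C_*$.

**Theorem 2.** *Let $s>0$ and $r\ge0$, let $\mathcal Y$ have more than one point, and let the covariates be evenly spread. Suppose that $n,T\ge C$ and $0\le\Delta\le n$. For every algorithm that delivers $T$ effective draws, there are a model satisfying Assumption 1 and a law $P_0$ with $\mathrm{KL}(P_0\|\bar P)\le\Delta$ under which the expected number of evaluations is at least*
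$$c\,T\min\{\Psi(n,\Delta),\,n^{1+r/d}\}.$$

For $s\le d/2$ this is at least $cTn$, even when $\Delta=0$. The condition $s>d/2$ is therefore necessary for a sublinear cost.

Let $N^*(T)$ be the smallest worst-case expected number of evaluations among algorithms that deliver $T$ effective draws. The worst case is over the models and laws in Theorem 2.

**Corollary 1.** *In the setting of Theorem 2, if $s>d/2$ and $r\le d$, then*
$$c\,\Psi(n,\Delta)\le\liminf_{T\to\infty}\frac{N^*(T)}T\le\limsup_{T\to\infty}\frac{N^*(T)}T\le C\,\Psi(n,\Delta).$$

## 3. Multiscale probability proportional-to-size sampling

We suppress $\theta$ where possible. For a function $\phi$ on $\mathcal Z$, write
$$S(\phi)=\sum_{k=1}^n\phi(z_k),\qquad I(\phi)=\sum_{k=1}^n\int\phi(x_k,y)\,\mu(dy).$$
Then $l=S(\log g)$, while $I(g)=n$ is known without any evaluations.

**3.1. Surfaces.** At level $j$, partition the continuous coordinates into dyadic cubes of side $2^{-j}$, separately for each category. On each cube of $\mathcal Z\times[0,1]^r$, let $f_j$ interpolate $f$ by a tensor-product polynomial on a rescaled fixed grid, with $\lceil s\rceil$ interior points per coordinate. Put $g_j=\int f_j\,d\gamma$.

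This interpolation is a bounded operator that reproduces Taylor polynomials of degree $\lceil s\rceil-1$. Hence, for a known constant $C_0$,
$$|f-f_j|\le\epsilon_j,\qquad|g-g_j|\le\epsilon_j,\qquad\epsilon_j=C_02^{-js}.\tag{3.1}$$
The whole surface $g_j$ costs $O(K_j)$, where $K_j=2^{j(d+r)}$. A single value of $f_j$ costs $O(1)$ at every level.

On each level-$j$ cell of $\mathcal Z$, write $g_j=\bar g(1+t)$, with $\bar g$ the value at the center. Once $\epsilon_j\le1/(4L)$, we have $g_j\ge1/(2L)$ and $|t|\le C2^{-j\min(s,1)}$. Choose a constant $j_0$ such that $\epsilon_j\le1/(4L)$ and $|t|\le1/2$ for all $j\ge j_0$.

Truncating the series of $\log(1+t)$ and $1/(1+t)$ at degree $2\lceil s\rceil$ gives piecewise polynomials $a$ and $b$ of bounded degree with
$$|a-\log g_j|+|b-1/g_j|\le C\epsilon_j^2 .\tag{3.2}$$
They do not depend on the responses. Define the fitted log-likelihood and the discrepancy functional by
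$$\tilde l_j=S(a)+n-I(g_j),\qquad\nu(\phi)=S(b\phi)-I(\phi).\tag{3.3}$$
Finally, let $J$ be the smallest level $J\ge j_0$ with $2^{Jd}\ge n$. We only use levels $j_0\le j\le J$.

**3.2. Sampling units and their sizes.** Index the interpolation nodes in $\mathcal Z$ at levels $j+1,\dots,J$ by $\lambda$. Node $\lambda$ has level $i(\lambda)$, position $z_\lambda$ and Lagrange polynomial $\psi_\lambda$, which is set to zero outside its cell. Telescoping gives
$$g_J-g_j=\sum_\lambda\big(g_{i(\lambda)}-g_{i(\lambda)-1}\big)(z_\lambda)\,\psi_\lambda .\tag{3.4}$$

Each node is a sampling unit. With $\gamma$ uniform, its contribution is
$$H_\lambda=\nu(\psi_\lambda)\,\big(f_{i(\lambda)}-f_{i(\lambda)-1}\big)(z_\lambda,\gamma).$$
Appendix A constructs sizes $w_\lambda$ such that
$$w_\lambda\ge2\epsilon_{i(\lambda)-1}|\nu(\psi_\lambda)|,\qquad\sum_\lambda w_\lambda\le C\sum_\lambda\epsilon_{i(\lambda)-1}|\nu(\psi_\lambda)|.\tag{3.5}$$

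One further unit, labeled $0$, collects the remainder. Independently draw a uniform index $k$, a response $y^*\sim\mu$, uniform $\gamma_0,\gamma_1,\dots$, and an integer $G\ge2$ with $\Pr(G=i)=2^{1-i}$. Put $u_i=(f-f_j)(z_k,\gamma_i)/g_j(z_k)$ and
$$\begin{aligned}H_0=n\Big\{&(\log g_j-a)(z_k)+\big[u_0-b(z_k)(f_J-f_j)(z_k,\gamma_0)\big]\\&+\frac{(-2)^{G-1}}G\prod_{i=1}^Gu_i+(f_J-f)(x_k,y^*,\gamma_0)\Big\}.\end{aligned}\tag{3.6}$$
Its size is $w_0=Cn(\epsilon_j^2+\epsilon_J)$, where $C$ is large enough that $|H_0|\le w_0$ (Lemma 1).

Let $B_j=w_0+\sum_\lambda w_\lambda$ be the total size. One PPS draw selects a unit with probability $w/B_j$, where $w$ is its size, generates its contribution $H$, and returns
$$\zeta=B_jH/w .$$
Lemma 1 shows that $E[\zeta]=l-\tilde l_j$ and $|\zeta|\le B_j$. Thus $B_j$ bounds both the error of the fitted log-likelihood and the standard deviation of a draw.

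**3.3. The likelihood estimator.** Put $m=2B_j+B_j^2/\sigma^2$. Take a Poisson($m$) number of independent draws $\zeta_i$ and set
$$\hat p_j(\theta)=\exp(\tilde l_j)\prod_i\Big(1+\frac{\zeta_i}m\Big)>0.\tag{3.7}$$
We also need a size-biased version $\hat p_j^*(\theta)$. Take a Poisson($2m$) number of draws, keep each with probability $(1+\zeta_i/m)/2$, and apply (3.7) to those kept.

**3.4. Adaptive resolution.** From the current value $\theta_c$, propose $\theta_p\sim q(\cdot|\theta_c)$ and draw $U$ uniformly on $(0,1)$. The full-data M-H ratio is
$$R=e^{l(\theta_p)-l(\theta_c)}R_*,\qquad R_*=\frac{p(\theta_p)q(\theta_c|\theta_p)}{p(\theta_c)q(\theta_p|\theta_c)}.$$
Reject at once if $R_*=0$. Otherwise let $R_j$ be $R$ with $\tilde l_j$ in place of $l$, put $\beta_j=B_j(\theta_c)+B_j(\theta_p)$, and proceed as follows.

1. For $j=j_0,j_0+1,\dots$, compute $R_j$ and $\beta_j$. If $U>R_je^{\beta_j}$, reject and end the iteration. If not, go to Step 2 when $\beta_j^2\le K_j$ or $j=J$, and otherwise move to the next level.
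2. Let $\rho$ be the point closest to zero in $\bigcap_{i=j_0}^j[\log R_i-\beta_i,\log R_i+\beta_i]$. Generate $\hat p_j(\theta_p)$ and $\hat p_j^*(\theta_c)$ independently, and accept with probability
$$\min\Big(1,\;e^{-\rho}R_*\,\frac{\hat p_j(\theta_p)}{\hat p_j^*(\theta_c)}\Big).$$

The surface is refined until sampling the remaining error costs about as much as fitting it. The level and the subsample size are chosen before any $\zeta_i$ is drawn, so the adaptation introduces no bias.

## 4. Applications

The first term of $\Psi$ dominates as long as $\Delta\le n^{d/(2s+r)}$. This allows a divergence that grows polynomially with $n$.

Suppose that the responses are independent with a true density $g^0$. Restrict the prior to the set where $\|g_\theta-g^0\|_\infty\le\delta$, apply Jensen's inequality, and bound each Kullback-Leibler divergence by the $\chi^2$ divergence. This gives
$$\Delta\le Ln\delta^2-\log\Pr\nolimits_{\text{prior}}\big(\|g_\theta-g^0\|_\infty\le\delta\big).\tag{4.1}$$

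**4.1. Correct parametric models.** Suppose that $\theta$ has fixed dimension and $g^0=g_{\theta_0}$. Suppose also that $\theta\mapsto g_\theta$ is Lipschitz in the supremum norm near $\theta_0$ and that the prior density is bounded below there. Taking $\delta=n^{-1/2}$ in (4.1) gives $\Delta=O(\log n)$, so the cost is $O(n^{(d+r)/(2s+r)})$.

Identifiability is not used. The result covers, for instance, overfitted mixtures and smooth neural networks that satisfy Assumption 1.

**4.2. Nonparametric models.** Put $\delta_n=n^{-s/(2s+d)}$. Suppose that the prior probability in (4.1) is at least $e^{-Cn\delta_n^2}$ at $\delta=\delta_n$, a standard prior mass condition for the minimax estimation rate. Then $\Delta=O(n^{d/(2s+d)})$. Since $r\le d$, the cost has the same bound as in Section 4.1.

**4.3. Random effects and misspecification.** When $r\ge1$, the cost counts evaluations of the integrand, and the chain has no quadrature error. Integrating separately for each observation costs at least $n$. Pseudo-marginal methods that use no smoothness cost order $n^2$, or about $n^{3/2}$ with correlated estimates (Deligiannidis et al., 2018).

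Table 1 compares models that fit with the worst case $\Delta=n$. By Theorem 2, any guarantee that ignores the fit must have at least the worst-case exponent.

TABLE 1. *Exponent of $n$ in the optimal cost.*

| $d$ | $r$ | $s$ | Model fits | Worst case |
|---|---|---|---|---|
| 2 | 0 | 3 | 1/3 | 1/2 |
| 4 | 0 | 4 | 1/2 | 2/3 |
| 2 | 1 | 3 | 3/7 | 2/3 |
| 2 | 2 | 2 | 2/3 | 1 |

## 5. Conclusions and Future Research

Smoothness in the data is enough for exact MCMC in sublinear time per iteration when the model fits, whatever the shape of the posterior. The optimal cost is determined by the smoothness, the dimensions of the data and the random effects, and the divergence $\Delta$.

Our results concern rates. The constants grow rapidly with $d$, $r$ and $s$, and we have not tested the algorithm numerically.

For $r>d$, the proof of Theorem 1 goes through with the extra term $n^{2(d+r)/(4s+d+r)}$ in part (iii). We do not know whether this term is necessary. It is also open how the optimal cost changes when smoothness in $\theta$ is available as well.

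## Appendix A. PPS weights without a pass through the data

Store the values of $S$ and $I$ on the monomials of bounded degree, restricted to each cell at each level up to $J$. There are $O(n)$ cells, and the values take $O(n\log n)$ operations to compute. Given $g_j$, they yield $\tilde l_j$ in $O(2^{jd})$ operations.

Fix a level-$j$ cell $Q$ and consider the vector
$$v=\big(2\epsilon_{i(\lambda)-1}\nu(\psi_\lambda)\big)_\lambda,$$
indexed by the finer nodes in $Q$. It is an affine function of the coefficients of $b$ on $Q$. It therefore lies in the span of $N\le C$ vectors that depend only on the data.

Process these $N$ vectors in order. Subtract from each its best $\ell_1$ approximation in the span of its predecessors, discard it if the result is zero, and otherwise scale it to unit $\ell_1$ norm. Call the resulting basis $e^1,e^2,\dots$, and write $v=\sum_\alpha t_\alpha e^\alpha$.

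Each $e^\alpha$ is at distance one from the span of its predecessors. The last coefficient is therefore at most $\|v\|_1$ in absolute value, and removing the last term at most doubles the norm. By induction, $\sum_\alpha|t_\alpha|\le2^N\|v\|_1$. Hence the sizes
$$w_\lambda=\sum_\alpha|t_\alpha|\,|e^\alpha_\lambda|$$
satisfy (3.5), and their sum over $Q$ is $\sum_\alpha|t_\alpha|$.

For each cell, store the basis, the affine map from the coefficients of $b$ to $(t_\alpha)$, and an alias table (Vose, 1991) for each probability vector $|e^\alpha|$. A best $\ell_1$ approximation in fixed dimension takes linear time (Zemel, 1984). The vectors have total length $O(n)$ at each level, so the preprocessing takes $O(n\log n)$ operations.

During an iteration, all coefficients $t_\alpha$, the total $B_j$ and an alias table for the pairs $(Q,\alpha)$ take $O(2^{jd})$ operations. To select a node, draw $(Q,\alpha)$ with probability proportional to $|t_\alpha|$, and then draw $\lambda$ from $|e^\alpha|$. Selecting a node and computing its size both take $O(1)$ operations.

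## Supplementary Material: Proofs

Theorem 1 rests on four lemmas, in which Assumption 1 holds and $s>d/2$. Write $v_j=n2^{-2js}$.

**Lemma 1.** *We have $|H_0|\le Cn(\epsilon_j^2+\epsilon_J)$, $|\zeta|\le B_j$ and $E[\zeta]=l-\tilde l_j$. A draw of $\zeta$ has expected cost $O(1)$.*

*Proof.* We have $|u_i|\le2L\epsilon_j\le1/2$, so the product term in (3.6) is at most $(2L\epsilon_j)^2$ in absolute value. The square bracket equals
$$(f-f_J)/g_j+(1/g_j-b)(f_J-f_j),$$
evaluated at $(z_k,\gamma_0)$. Together with (3.1) and (3.2), this bounds $H_0$. Also $|H_\lambda|\le w_\lambda$ by (3.1) and (3.5), so $|\zeta|\le B_j$.

Given $k$, the $u_i$ are independent with mean $u=(g/g_j-1)(z_k)$. The product term has conditional mean
$$\sum_{i\ge2}(-1)^{i-1}u^i/i=\log(1+u)-u.$$
Using $I(g)=n$, we obtain
$$E[H_0]=S\big(\log g-a-b(g_J-g_j)\big)+I(g_J)-n .$$
By (3.4),
$$\sum_\lambda E[H_\lambda]=\nu(g_J-g_j)=S\big(b(g_J-g_j)\big)-I(g_J)+I(g_j).$$
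The sum of these two expressions is $E[\zeta]$, and it equals $l-\tilde l_j$. The cost follows from $E[G]=3$ and Appendix A. □

**Lemma 2.** *Let $W=\hat p_j/e^l$ and $W^*=\hat p_j^*/e^l$. Then $E[W]=1$, $E[W^2]\le e^{\sigma^2}$, and $E[F(W^*)]=E[WF(W)]$ for all measurable $F\ge0$.*

*Proof.* For bounded $\phi$, the draws in (3.7) satisfy
$$E\prod_i\phi(\zeta_i)=\exp\big(mE[\phi(\zeta)-1]\big).$$
With Lemma 1, this gives $E[W]=1$ and $E[W^2]=\exp(E[\zeta^2]/m)\le e^{\sigma^2}$. It also gives
$$E\Big[W\prod_i\phi(\zeta_i)\Big]=\exp\big(E[(m+\zeta)(\phi(\zeta)-1)]\big).$$
The right side is the generating functional of the thinned Poisson process that defines $\hat p_j^*$. □

**Lemma 3.** *Let $j_0\le j\le J$.*

i. *For all data and all $\theta$, $B_j\le Cn2^{-js}$.*

ii. *There is a constant $C_1$ such that, if the responses are drawn from the model at $\theta$, then for all $u\ge0$,*
$$\log E\big[e^{uB_j(\theta)}\big]\le C_1u\big(\sqrt{v_j2^{jd}}+v_j\big)+C_1u^2v_j .$$

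*Proof.* By (3.5), $B_j\le CB^\circ$, where
$$B^\circ=w_0+\sum_{i=j+1}^J\epsilon_{i-1}\sum_{i(\lambda)=i}|\nu(\psi_\lambda)|.$$
Level $i$ has at most $C2^{id}$ nodes. The sums of $|\psi_\lambda|$ and of $\psi_\lambda^2$ over one level are bounded by $C$, and so is $|b|$. Each inner sum in $B^\circ$ is therefore at most $Cn$, which proves (i).

Under the model, $\nu(\psi_\lambda)$ has mean $I((bg-1)\psi_\lambda)$ and variance at most $CI(\psi_\lambda^2)$. Since $|bg-1|\le C\epsilon_j$, the Cauchy-Schwarz inequality gives
$$\sum_{i(\lambda)=i}E|\nu(\psi_\lambda)|\le Cn\epsilon_j+C\sqrt{n2^{id}}.$$
The sequence $\epsilon_i2^{id/2}$ decreases geometrically because $s>d/2$. Moreover $n\epsilon_J\le\epsilon_J\sqrt{n2^{Jd}}$. Summing over the levels gives
$$E[B^\circ]\le C\big(\sqrt{v_j2^{jd}}+v_j\big).$$

Changing one response changes $B^\circ$ by at most $C\sum_{i>j}\epsilon_{i-1}\le C\epsilon_j$. The bounded differences inequality (McDiarmid, 1989) states that $E[e^{u(X-EX)}]\le\exp(u^2\sum_kc_k^2/8)$ when $X$ is a function of independent variables that changes by at most $c_k$ with the $k$th. Applying it to $B^\circ$ proves (ii). □

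Let $A_j$ be the event that Step 1 moves from level $j$ to level $j+1$. Let $\bar{\mathbb P}$ be the joint law of the responses, $\theta_c$, $\theta_p$ and $U$ when the responses are drawn from $\bar P$ and $\theta_c$ from the posterior.

**Lemma 4.** *There is a constant $c_0>0$ such that $v_j\le c_0\min(2^{jr},\sqrt{K_j})$ implies*
$$\bar{\mathbb P}(A_j)\le\exp(-cK_j/v_j).$$

*Proof.* Put $t=\sqrt{K_j}/2$. Lemma 1 gives $|\log R_j-\log R|\le\beta_j$. On $A_j$ we therefore have $\beta_j>2t$ and $U\le Re^{2\beta_j}$. It follows that either $B_j(\theta_c)>t$, or else $B_j(\theta_p)>t$ and $U\le Re^{4B_j(\theta_p)}$.

Since $\pi(\theta_c)q(\theta_p|\theta_c)R\le\pi(\theta_p)q(\theta_c|\theta_p)$, integrating out $\theta_c$ in the second case gives
$$\Pr(A_j\mid\text{data})\le2\int e^{4B_j(\theta)}1\{B_j(\theta)>t\}\,\pi(\theta)\,d\theta .$$
Now average over $\bar P$. A prior predictive data set with a posterior draw has the same joint law as a prior draw $\theta$ with data generated at $\theta$. We may therefore apply Lemma 3(ii) conditionally on $\theta$.

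Put $u=t/(4C_1v_j)$. If $c_0$ is small enough, the hypothesis gives $C_1(\sqrt{v_j2^{jd}}+v_j)\le t/2$ and $u\ge32$. Then
$$E\big[e^{4B_j}1\{B_j>t\}\big]\le e^{(4-u)t}E\big[e^{uB_j}\big]\le e^{4t-ut/4}\le e^{-ut/8}.$$
Since $ut\ge16$, we conclude that $\bar{\mathbb P}(A_j)\le e^{-ut/16}=\exp\{-K_j/(256C_1v_j)\}$. □

*Proof of Theorem 1.* Appendix A covers the preprocessing.

*Part (i).* Let $j^*$ be the first level with $\beta_j^2\le K_j$ or $j=J$. It is a symmetric, nonrandom function of $(\theta_c,\theta_p)$. The interval in Step 2, taken at $j^*$, contains $\log R$. Hence $\rho$ lies between $0$ and $\log R$, and it changes sign when the two values are exchanged.

Step 2 is reached exactly when $\log U$ does not exceed the upper end of that interval, which has probability $\min(1,e^\rho)$. By Lemma 2, the overall acceptance probability is
$$\alpha(\theta_c,\theta_p)=\min(1,e^\rho)\,E\big[\min(W_c,\,Re^{-\rho}W_p)\big],$$
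where $W_c$ and $W_p$ are independent versions of $W$ at the two values. Exchanging the values gives $\alpha(\theta_p,\theta_c)=\alpha(\theta_c,\theta_p)/R$, which is detailed balance.

Because $\rho$ lies between $0$ and $\log R$, we have $\min(1,e^\rho)\min(1,Re^{-\rho})=\min(1,R)$. Therefore
$$\frac{\alpha(\theta_c,\theta_p)}{\min(1,R)}\ge E[\min(W_c,W_p)]=1-\tfrac12E|W_c-W_p|\ge1-\sqrt{(e^{\sigma^2}-1)/2}\ge1-\sigma .$$

The Dirichlet form $\mathcal E$ of the chain is thus at least $1-\sigma$ times that of M-H, a comparison of the kind introduced by Peskun (1973). This proves the claim about the gap. The claim about $IF$ follows from the standard formula for a reversible chain and centered $h$,
$$(1+IF(h))\mathrm{Var}_\pi(h)=2\sup_{\phi\in L^2(\pi)}\{2\pi(h\phi)-\mathcal E(\phi)\}.\tag{S.1}$$

*Part (ii).* Level $j$ of Step 1 costs $O(K_j)$. If Step 2 is run at level $j$, then $\beta_j^2\le CK_j$. For $j=J$ this holds because Lemma 3(i) gives $\beta_J^2\le C2^{2J(d-s)}\le CK_J$. Step 2 therefore has expected cost $O(K_j/\sigma^2)$, and the expected cost of the iteration is at most
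$$C\sigma^{-2}\Big(1+\sum_{j_0\le j<J}K_j\Pr(A_j)\Big).\tag{S.2}$$
By Lemma 3(i), $A_j$ is empty unless $2^{j(2s+d+r)}\le Cn^2$. Summing the geometric series proves (ii).

*Part (iii).* Let $\mathbb P$ be defined like $\bar{\mathbb P}$, with $P_0$ in place of $\bar P$. The two laws agree conditionally on the data, so $\mathrm{KL}(\mathbb P\|\bar{\mathbb P})=\Delta$. The data processing inequality gives, for any event $A$,
$$\mathbb P(A)\log\big(1/\bar{\mathbb P}(A)\big)\le\Delta+\log2 .$$

Since $r\le d$, the hypothesis of Lemma 4 is $v_j\le c_02^{jr}$. The levels that violate it have $2^{j(2s+r)}<n/c_0$, and contribute at most $Cn^{(d+r)/(2s+r)}$ to the sum in (S.2). At every other level,
$$K_j\mathbb P(A_j)\le\min\big\{2^{j(d+r)},\;C(1+\Delta)n2^{-2js}\big\}.$$
The first sequence increases geometrically and the second decreases geometrically. The sum of their minimum is at most
$$C\{n(1+\Delta)\}^{(d+r)/(2s+d+r)}\le C\Psi(n,\Delta).\qquad\square$$

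*Proof of Theorem 2.* We hide many independent signs in the density at each parameter value. We then show that accuracy requires a correlation with those signs that cannot be achieved without reading many of them.

*Step 1: the resolution and the data.* Put $\delta=0$ if $\Delta\le1$, and $\delta=\frac12\sqrt{\Delta/n}$ otherwise. For a small constant $c_1\le1$, let
$$\ell=\Big\lfloor\min\Big\{c_1n^{1/d},\;\max\big(n^{\frac1{2s+r}},(n\Delta)^{\frac1{2s+d+r}}\big)\Big\}\Big\rfloor,\qquad K=\ell^{d+r}.$$
For large $n$, we have $\ell\ge1$ and $K\ge c\min\{\Psi,n^{1+r/d}\}$. It suffices to prove a lower bound $cTK$.

Let $\iota$ be the reflection of the first continuous response coordinate, or the exchange of two categories if $d_y=0$. Choose an open cube $Z_0\subset\mathcal Z$ of side $1/2$, within one category, whose projection $Y_0$ on $\mathcal Y$ is disjoint from $\iota Y_0$.

Divide $Z_0$ into $\ell^d$ equal cubes. In the interior of cube $i$, place a rescaled copy $\phi_i$ of a fixed smooth bump that takes values in $[0,1]$ and equals one on the central half. Put
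$$\chi_i(x,y)=\phi_i(x,y)-\phi_i(x,\iota y).$$
The $\chi_i$ have disjoint supports and integrate to zero in $y$. For small $c_1$, even spread gives $I(\chi_i^2)\asymp I(|\chi_i|)\asymp n/\ell^d$.

Under the law $P_\delta$, let the responses be independent with density $1+\delta(1_{Y_0}-1_{\iota Y_0})$. Define
$$X_i=S(\chi_i),\qquad\tau^2=n/\ell^d+(n\delta/\ell^d)^2 .$$
The variable $X_i$ is a sum of independent terms bounded by one. Its mean is $\delta I(|\chi_i|)$, and its variance lies between $\frac34I(\chi_i^2)$ and $I(\chi_i^2)$. Since $n/\ell^d\ge1$, we have $E[X_i^2]\asymp\tau^2$ and $E[X_i^4]\le C\tau^4$. Hölder's inequality then gives $E|X_i|\ge c\tau$.

Apply the Paley-Zygmund inequality to the average of the $|X_i|$, and Markov's inequality to the average of the $X_i^2$. For suitable constants $c_2$ and $C_2$, the set
$$\mathcal D=\Big\{\ell^{-d}\sum_i|X_i|\ge c_2\tau,\quad\ell^{-d}\sum_iX_i^2\le C_2\tau^2\Big\}$$
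satisfies $P_\delta(\mathcal D)\ge c$.

*Step 2: the models.* Let $\Theta=\{1,\dots,M\}$ with the uniform prior. Let $\varphi_e$, $e=1,\dots,\ell^r$, be rescaled copies of a fixed smooth bump on $[0,1]^r$, with disjoint supports and integrals $\ell^{-r}$. If $r=0$, there is a single $\varphi_e=1$.

For a small constant $\alpha$, put $\kappa=\alpha/(\tau\ell^{d/2})$, so that $n\kappa^2\le\alpha^2$. With independent fair signs $\xi_{\theta ie}$, define
$$f_\theta=1+\kappa\ell^{r/2}\sum_{i,e}\xi_{\theta ie}\,\chi_i(z)\varphi_e(\gamma).$$
Integrating over $\gamma$ gives
$$g_\theta=1+\sum_i\eta_{\theta i}\chi_i,\qquad\eta_{\theta i}=\kappa\ell^{-r/2}\sum_e\xi_{\theta ie}.$$

The choice of $\ell$ ensures that
$$(\kappa\ell^{r/2}\ell^s)^2=\frac{\alpha^2\ell^{2s+r}}{n+n^2\delta^2\ell^{-d}}\le4\alpha^2 .$$
The Hölder norm of $f_\theta-1$ is thus at most $C\alpha$. For small $\alpha$, we have $|f_\theta-1|\le1/2$, and every choice of signs gives a model satisfying Assumption 1.

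*Step 3: the posterior.* Fix data in $\mathcal D$. Expectations in this step are over the signs.

Since $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$, the likelihood at a given $\theta$ is $\mathcal L=e^{V-V'}$, where
$$V=\sum_i\eta_{\theta i}X_i,\qquad0\le V'\le\sum_i\eta_{\theta i}^2S(\chi_i^2).$$
Here $V$ is a weighted sum of signs with variance at most $C_2\alpha^2$, and $E[V']\le n\kappa^2\le\alpha^2$. From $1+V-V'\le\mathcal L\le e^V$ we get
$$E|\mathcal L-1-V|\le C\alpha^2,\qquad E[\mathcal L^2]\le e^{2C_2\alpha^2}.\tag{S.3}$$

With $\operatorname{sgn}(0)=1$, take the test function
$$h(\theta)=\sin Z_\theta,\qquad Z_\theta=K^{-1/2}\sum_{i,e}\operatorname{sgn}(X_i)\,\xi_{\theta ie}.$$
It has $E[h]=0$, and
$$E[\operatorname{sgn}(X_i)\,\xi_{\theta ie}\,h]=\sin(K^{-1/2})\cos^{K-1}(K^{-1/2})\ge\tfrac13K^{-1/2}.$$
It follows that
$$E[Vh]\ge\tfrac13\kappa\ell^{-d/2}\sum_i|X_i|\ge c_2\alpha/3.$$
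By (S.3), we can fix $\alpha\le1/2$ so small that
$$\frac{E[\mathcal Lh]}{E[\mathcal L]}\ge c_3:=\frac{c_2\alpha}4,\qquad\frac{E[\mathcal L^2]}{(E[\mathcal L])^2}<2 .$$

By the law of large numbers, these two ratios are the limits in probability of $\pi(h)$ and $M\sum_\theta\pi(\theta)^2$ as $M\to\infty$. Hence (2.3) applies with probability tending to one.

Averaging (2.3) over all test functions with values $\pm1$ bounds the mean of $\sum_\theta(\hat\pi(\theta)-\pi(\theta))^2$ by $1/T$. With expectations now taken over both the signs and the algorithm, we obtain
$$\liminf_{M\to\infty}E[\hat\pi(h)]\ge c_3-T^{-1/2},\qquad\limsup_{M\to\infty}E\sum_\theta\hat\pi(\theta)^2\le1/T .\tag{S.4}$$

*Step 4: the evaluations.* An evaluation depends on at most one sign, and we may reveal that sign to the algorithm. Let $N$ be the number of evaluations, and let $Z'_\theta$ be the revealed part of the sum $Z_\theta$.

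Given everything the algorithm has seen, the other signs are independent and fair. The conditional mean of $h(\theta)$ is therefore at most $|\sin Z'_\theta|\le|Z'_\theta|$ in absolute value.

Each newly revealed sign increases $\sum_\theta(Z'_\theta)^2$ by $1/K$ in conditional mean. Hence, for any $N_0$,
$$E\Big[1\{N\le N_0\}\sum_\theta(Z'_\theta)^2\Big]\le N_0/K.$$
The Cauchy-Schwarz inequality now gives
$$E[\hat\pi(h)]\le\Pr(N>N_0)+\Big(\frac{N_0}K\,E\sum_\theta\hat\pi(\theta)^2\Big)^{1/2}.$$

Take $N_0=c_3^2KT/16$ and $T\ge16/c_3^2$. By (S.4), $\liminf_M\Pr(N>N_0)\ge c_3/2$ for every data set in $\mathcal D$. When the data are drawn from $P_\delta$ independently of the signs, Fatou's lemma gives
$$\liminf_{M\to\infty}\Pr(N>N_0)\ge c.\tag{S.5}$$

*Step 5: the divergence.* By Jensen's inequality, the logarithm of the prior predictive density is, for all data, at least
$$-n\max_i\Big|\frac1M\sum_\theta\eta_{\theta i}\Big|-n\max_i\frac1M\sum_\theta\eta_{\theta i}^2 .$$
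This converges in probability to $-n\kappa^2\ge-1/4$. In view of (S.5), we can choose $M$ and the signs so that $\bar P\ge e^{-1/2}\mu^n$ and $E[N]\ge cKT$ under $P_\delta$.

If $\Delta>1$, take $P_\delta$ as the law of the data. Then
$$\mathrm{KL}(P_\delta\|\bar P)\le n\delta^2+1/2\le\Delta.$$
If $\Delta\le1$, then $P_\delta=\mu^n$, and we take $\bar P$ as the law of the data. The divergence is then zero, and the expected number of evaluations is at least $e^{-1/2}cKT$. □

*Proof of Corollary 1.* For $s>d/2$ and $\Delta\le n$ we have $\Psi\le2n^{1+r/d}$, so Theorem 2 gives the lower bound.

For the upper bound, first obtain one posterior draw by rejection. Draw $\theta$ from the prior and uniform $\gamma_1,\dots,\gamma_n$, and accept with probability $\prod_k\{f_\theta(z_k,\gamma_k)/L\}$. This takes at most $nL^{2n}$ expected evaluations, a number that does not depend on $T$ or the model.

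From this draw, run the chain of Theorem 1 with $\sigma=1/2$ and the prior as an independence proposal. By Theorem 1(iii), each iteration has expected cost at most $C\Psi(n,\Delta)$.

Put $\omega=\pi/p$ and suppose that $\pi(\omega)\le2$. Then $\pi(\omega\vee1)\le3$, and by Jensen's inequality
$$\int(\omega\wedge1)\,p=\pi\big(1/(\omega\vee1)\big)\ge1/3.$$
Using $\min(\omega,\omega')\ge(\omega\wedge1)(\omega'\wedge1)$ and Theorem 1(i), we obtain
$$\mathcal E(\phi)\ge\frac16\int(\phi-\bar\phi)^2(\omega\wedge1)\,p,$$
where $\bar\phi$ is the mean of $\phi$ under the density proportional to $(\omega\wedge1)p$.

For $|h|\le1$, maximizing pointwise in $\phi-\bar\phi$ bounds the right side of (S.1) by
$$12\,\pi\big((h-\pi(h))^2(\omega\vee1)\big)\le144.$$
By the spectral theorem, the same quantity bounds $T'$ times the variance of an average of $T'$ stationary iterates. Taking $T'=\lceil144T\rceil$ gives (2.3), and hence
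$$N^*(T)\le nL^{2n}+CT\Psi(n,\Delta).\qquad\square$$
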